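# A short convergence proof of prediction correction algorithms for pseudo-convex/convex optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Han, Wang and Cai proposed three prediction-correction algorithms whose descent direction depends on an adjustment coefficient $\beta$. They proved convergence and an $O(1/K)$ rate for $\beta$ in a subinterval of $(1/2,1]$ when the objective is pseudo-convex and, by a separate argument, for $\beta\in[0,1]$ when it is convex. This paper derives all of these results from one short, self-contained argument. It rests on the fact that a gradient step of size at most $1/L$ cannot overshoot a minimizer of a pseudo-convex function with $L$-Lipschitz gradient. Convexity then plays no role, and the constants are at least as good as the original ones. For two of the three algorithms, the whole range $[0,1]$ is admissible for pseudo-convex objectives.

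**Keywords:** Prediction correction algorithm; Adjustment coefficient; Pseudo-convex function; Adaptive step size; Fejér monotonicity

## 1 Introduction

Pseudo-convex optimization contains convex optimization as well as many fractional programs. Prediction-correction algorithms for these problems take a trial gradient step and use the gradient at the trial point to correct the direction. Classical examples are the extra-gradient algorithm [2], Tseng's splitting [3] and the algorithm of He and Liao [4].

Li, Han, Wang and Cai [1] weight the gradients at the current and trial points by $1-\beta$ and $\beta$. The values $\beta=0,\frac12,1$ give gradient descent, the explicit trapezoidal rule for the gradient flow, and the extra-gradient algorithm. Their main result [1, Theorems 1–6] is the convergence, with a rate, of three such algorithms. For pseudo-convex objectives, they expand the squared distance to a solution and bound $\beta$ from below. For convex objectives, they use a second argument based on the cocoercivity of convex gradients, which they quote.

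Several earlier analyses are close to [1]. For convex $f$, the splitting $\nabla f=(1-\beta)\nabla f+\beta\nabla f$ puts the iterations in the form of the forward-backward-half forward method [5] and its projection-corrected version [6]. Those analyses require monotone operators. For $\beta=1$ and monotone operators, Yoon et al. [7] treat constant and adaptive steps together through one local condition, as we do below. For $\beta=0$, Kiwiel and Murty [8] proved convergence with Armijo steps for quasi-convex objectives. We know of no proof of the full result of [1] other than the original.

This paper makes the following contributions:

- We prove the result of [1] for all three algorithms at once, using two short lemmas and one proposition. The original uses four lemmas, three propositions and the quoted cocoercivity theorem. Our proof uses nothing beyond elementary calculus.
- The same proof removes the lower bound on $\beta$ from the constant step size algorithm, and the convexity assumption from the third algorithm.

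Section 2 proves the basic inequality and explains its use. Section 3 states the algorithms, proves the convergence theorem and compares it with [1]. Section 4 concludes.

## 2 Preliminaries

### 2.1 Basic notions and properties

We consider the problem $\min_{x\in\mathbb R^n}f(x)$ with $f$ differentiable, and write $X^*=\{x:\nabla f(x)=0\}$. As in [1], $f$ is called *pseudo-convex* if $\nabla f$ is pseudo-monotone, that is,
$$\langle\nabla f(x),y-x\rangle\ge0\ \Longrightarrow\ \langle\nabla f(y),y-x\rangle\ge0\qquad\text{for all }x,y.$$
Convex functions are pseudo-convex, since they satisfy $\langle\nabla f(y),y-x\rangle\ge f(y)-f(x)\ge\langle\nabla f(x),y-x\rangle$. The following assumption therefore covers both settings of [1]. It is in force throughout.

**Assumption 1.** The set $X^*$ is non-empty, $f$ is pseudo-convex, and $\nabla f$ is $L$-Lipschitz continuous with $L>0$.

Suppose $\langle\nabla f(x),y-x\rangle\ge0$. Applying the definition to $x$ and $x+t(y-x)$ shows that $t\mapsto f(x+t(y-x))$ has non-negative derivative on $[0,1]$. Hence $X^*$ is the set of minimizers of $f$, and
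$$\langle\nabla f(x),y-x\rangle>0\ \Longrightarrow\ f(y)>f(x).\tag{1}$$

**Lemma 1.** *For all $x\in\mathbb R^n$ and $x^*\in X^*$,*
$$\langle\nabla f(x),x-x^*\rangle\ge\frac1L\|\nabla f(x)\|^2 .$$

*Proof.* Let $g=\nabla f(x)$. For $t\ge0$, Lipschitz continuity gives $\langle\nabla f(x^*+tg),g\rangle\le Lt\|g\|^2$ and $\langle\nabla f(x-tg),g\rangle\ge(1-Lt)\|g\|^2$. Integrating both over $[0,1/L]$ and using the minimality of $x^*$, we get
$$f(x^*+g/L)-f(x^*)\le\frac{\|g\|^2}{2L}\le f(x)-f(x-g/L)\le f(x)-f(x^*).$$
Thus $f(x^*+g/L)\le f(x)$, and (1) forces $\langle g,\,x^*+g/L-x\rangle\le0$. ∎

For convex $f$, Lemma 1 is the Baillon–Haddad inequality [9] at a minimizer. The proof above joins two known ideas. One is the textbook bound $f(x)-f(x^*)\ge\|g\|^2/(2L)$. The other is Nesterov's estimate of $f(x)-f(x^*)$ through the distance from $x^*$ to the hyperplane tangent to the level set at $x$; see [10, Section 3.2], [11] and, for quasi-convex functions, [12].

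### 2.2 Motivation

Let $z=x-h\nabla f(x)$ be the prediction. The extra-gradient algorithm works because its direction $\nabla f(z)$ has non-negative inner product with $z-x^*$. Lemma 1 says that, for $h\le1/L$, the direction $\nabla f(x)$ has the same property. So does every convex combination of the two. The usual extra-gradient argument, which we use in the form given by Solodov and Svaiter [13], then applies to all $\beta\in[0,1]$ at once.

This reasoning needs $\nabla f$ to be a gradient. Suppose we replace it by the monotone, $L$-Lipschitz map $x\mapsto iLx$ on $\mathbb C=\mathbb R^2$. Each step of Algorithm 1 below then multiplies $|x|^2$ by
$$|1-\beta h^2L^2-ihL|^2=1-h^2L^2(2\beta-1-\beta^2h^2L^2).$$
The condition $2\beta-1-\beta^2h^2L^2>0$ of [1] is therefore unavoidable in any argument that treats $\nabla f$ only as a pseudo-monotone Lipschitz operator.

## 3 Convergence of prediction correction algorithms with adjustment coefficient

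### 3.1 The algorithms and their step sizes

The three algorithms of [1] share the following format.

> **Step 0.** Choose $x^0\in\mathbb R^n$ and $\beta\in[0,1]$. Set $k=0$.
>
> **Step 1.** If $\nabla f(x^k)=0$, stop.
>
> **Step 2.** Select the step size $h_k$.
>
> **Step 3.** Compute
> $$z^k=x^k-h_k\nabla f(x^k),\qquad d^k=h_k\big((1-\beta)\nabla f(x^k)+\beta\nabla f(z^k)\big),\qquad x^{k+1}=x^k-\rho_kd^k .$$
> Increase $k$ by one and return to Step 1.

After a stop we extend the sequence by $x^{k+1}=z^k=x^k$. Stopping at a positive tolerance, as in [1], only truncates the sequence.

The *line search* has parameters $\nu,\theta\in(0,1)$ and $0<\underline h\le\overline h$. It starts from some $\gamma\in[\underline h,\overline h]$. As long as
$$r_k(\gamma):=\frac{\|\nabla f(x^k-\gamma\nabla f(x^k))-\nabla f(x^k)\|}{\|\nabla f(x^k)\|}>\nu,$$
it replaces $\gamma$ by $\theta\gamma\min\{1,1/r_k(\gamma)\}$. The final value is $h_k$. We allow any rule for the starting value, including that of [1].

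> **Algorithm 1.** Take $h_k=h\in(0,1/L)$ and $\rho_k=1$.
>
> **Algorithm 2.** Take $h_k$ from the line search and $\rho_k=1$.
>
> **Algorithm 3.** Take $h_k$ from the line search with $\overline h<4/L$, and $\rho_k=\eta\alpha_k$, where $\eta\in(0,2)$ and
> $$\alpha_k=\frac{(1-\beta)\left(1-\frac{Lh_k}{4}\right)\|x^k-z^k\|^2+\beta\langle x^k-z^k,h_k\nabla f(z^k)\rangle}{\|d^k\|^2}.$$

**Lemma 2.** *The line search terminates, and with $h_*=\min\{\underline h,\theta\nu/L\}$,*
$$h_*\le h_k\le\overline h,\qquad r_k(h_k)\le\nu.\tag{2}$$

*Proof.* We have $r_k(\gamma)\le L\gamma$. So every $\gamma\le\nu/L$ is accepted, and a rejected $\gamma$ is replaced by $\theta\min\{\gamma,\gamma/r_k(\gamma)\}\in[\theta\nu/L,\ \theta\gamma]$. ∎

For Algorithm 1 we set $h_*=\overline h=h$ and $\nu=hL<1$. Then (2) holds for all three algorithms.

### 3.2 Convergence analysis: pseudo-convex and convex cases

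Define
$$\kappa=\begin{cases}1-\beta^2\nu^2+2(1-\beta)\left(\dfrac1{L\overline h}-1\right)&\text{for Algorithms 1 and 2},\\[3mm] \dfrac{\eta(2-\eta)\,m^2}{(1+\beta\nu)^2}&\text{for Algorithm 3},\end{cases}$$
where, for Algorithm 3, $m=(1-\beta)(1-L\overline h/4)+\beta(1-\nu)>0$.

**Proposition 1.** *For each of the three algorithms and every $x^*\in X^*$,*
$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\kappa\|x^k-z^k\|^2 .$$

*Proof.* Drop the index $k$ and write $x^+=x^{k+1}$. Put $u=x-z=h\nabla f(x)$ and $\Delta=\|x-x^*\|^2-\|x^+-x^*\|^2$. We may assume $u\neq0$. By (2),
$$\|d-u\|\le\beta\nu\|u\|,\tag{3}$$
so $d\ne0$. Lemma 1, applied at $x$ and at $z$, gives
$$\langle u,z-x^*\rangle\ge\Big(\frac1{Lh}-1\Big)\|u\|^2,\qquad\langle h\nabla f(z),z-x^*\rangle\ge0.$$
Averaging with weights $1-\beta$ and $\beta$ yields
$$\langle d,z-x^*\rangle\ge(1-\beta)\Big(\frac1{Lh}-1\Big)\|u\|^2.\tag{4}$$

In Algorithms 1 and 2 we have $x=z+u$ and $x^+=z+u-d$. Hence, by (3), (4) and $h\le\overline h$,
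$$\Delta=\|u\|^2-\|u-d\|^2+2\langle d,z-x^*\rangle\ge\kappa\|u\|^2.\tag{5}$$

In Algorithm 3, the definition of $\alpha$ reads $\alpha\|d\|^2=\langle d,u\rangle-(1-\beta)\frac{Lh}4\|u\|^2$. By (3), this is at least $m\|u\|^2$. By (4) and $\frac1{Lh}-1\ge-\frac{Lh}4$, it is at most $\langle d,u\rangle+\langle d,z-x^*\rangle=\langle d,x-x^*\rangle$. Since $\|d\|\le(1+\beta\nu)\|u\|$, we conclude that
$$\Delta=2\eta\alpha\langle d,x-x^*\rangle-\eta^2\alpha^2\|d\|^2\ge\eta(2-\eta)\alpha^2\|d\|^2\ge\kappa\|u\|^2.\tag{6}$$
∎

**Theorem 1.** *Under Assumption 1, let $\{x^k\}$ be generated by*

- *Algorithm 1 or Algorithm 3 with any $\beta\in[0,1]$, or*
- *Algorithm 2 with $\beta\in\big(\frac{1-\sqrt{1-\nu^2}}{\nu^2},1\big]$, or more generally with any $\beta\in[0,1]$ for which $\kappa>0$.*

*Then $\kappa>0$, the sequence $\{x^k\}$ converges to a minimizer of $f$, and for all $x^*\in X^*$ and $K\ge1$,*
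$$\frac1K\sum_{k=0}^{K-1}\|\nabla f(x^k)\|^2\le\frac{\|x^0-x^*\|^2}{K\kappa h_*^2}.$$

*Proof.* For Algorithm 1, $\kappa>0$ because $L\overline h=\nu<1$. For Algorithm 3, $\kappa>0$ because $m>0$. For Algorithm 2, $\kappa\ge2\beta-1-\beta^2\nu^2$. This quadratic is positive between its roots $(1\pm\sqrt{1-\nu^2})/\nu^2$, and the larger root exceeds $1$.

Since $\|x^k-z^k\|\ge h_*\|\nabla f(x^k)\|$, summing Proposition 1 over $k<K$ gives the rate. It also shows that $\{x^k\}$ is bounded and $\nabla f(x^k)\to0$. So $\{x^k\}$ has a cluster point $x^\infty$, and $x^\infty\in X^*$. By Proposition 1, $\|x^k-x^\infty\|$ is non-increasing. It tends to $0$ along a subsequence, hence $x^k\to x^\infty$. ∎

The last paragraph is the standard Fejér argument, also used in [1].

**Remark 1.** For Algorithms 1 and 2 on the ranges of $\beta$ in [1], Lemma 1 can be skipped. Pseudo-monotonicity alone gives (4) with $0$ in place of $1/(Lh)$. The single line (5) then gives the constant $2\beta-1-\beta^2\nu^2$ of [1].

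### 3.3 The relationship between Theorem 1 and the results of [1]

Theorem 1 covers every objective and every parameter choice allowed in [1]. For Algorithms 1, 2 and 3, the constants of [1] are
$$\kappa_1=2\beta-1-\beta^2h^2L^2,\qquad\kappa_2=2\beta-1-\beta^2\nu^2,\qquad\kappa_4=\frac{\eta(2-\eta)m^2}{2+2\beta^2\nu^2}.$$
Our $\kappa$ equals $\kappa_1$ or $\kappa_2$ plus $2(1-\beta)/(L\overline h)\ge0$ in the first two cases. In the third case $\kappa\ge\kappa_4$, because $(1+\beta\nu)^2\le2+2\beta^2\nu^2$.

For the line search, [1] uses $h_{\min}=\min\{\underline h,\theta\nu/(\overline hL^2)\}$ in place of $h_*$. It takes $\underline h<1\le\overline h$ and derives this bound under the normalization $L\ge1$. Whenever $L\overline h\ge1$ we have $h_*\ge h_{\min}$.

Thus Proposition 1 contains [1, Propositions 1–3], and Theorem 1 contains [1, Theorems 1–6]. The conclusion of [1, Subsection 3.3], that $h=0.9/L$ and $\rho_k=1$ allow all $\beta\in[0,1]$ for convex $f$, is a special case of Theorem 1 for Algorithm 1.

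**Remark 2.** The rates of [1] also hold as written when $L\overline h<1$, a case its normalization leaves out. In the notation of the proof of Proposition 1, put $s=Lh<1$ and $v=h\nabla f(z)$. Then $\|v\|\ge(1-s)\|u\|$, and Lemma 1 gives
$$\langle v,z-x^*\rangle\ge\|v\|^2/s\ge(1/s-1)\langle v,u\rangle.$$
Averaging as in (4) gives $\langle d,x-x^*\rangle\ge\langle d,u\rangle/s$, so
$$\Delta\ge\big(2\rho\langle d,u\rangle-\rho^2\|d\|^2\big)/s.$$
For Algorithm 2, the bracket is at least $\kappa_2\|u\|^2$ by (3). For Algorithm 3, it is at least $\kappa_4\|u\|^2$, by $\alpha\|d\|^2\le\langle d,u\rangle$ and the last inequality of (6). Finally, $\|u\|^2/s=(h/L)\|\nabla f(x)\|^2$, and $h/L\ge h_*/L\ge h_{\min}\ge h_{\min}^2$ because $L<1\le\overline h$ and $\underline h<1$. Summing over $k$ gives the rates.

## 4 Conclusion

The convergence results of [1] follow from two properties of the descent direction: it is close to the prediction step, by (3), and its inner product with $z^k-x^*$ is bounded below, by (4). Both hold for pseudo-convex objectives, so the convex case needs no separate treatment. Algorithms 1 and 3 converge for every $\beta\in[0,1]$. This includes the trapezoidal value $\beta=\frac12$, which the experiments of [1] favor but its pseudo-convex analysis excludes. For Algorithm 2 with large $L\overline h$, our argument still needs a lower bound on $\beta$, which is no more restrictive than that of [1].
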